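# On the exact stepsize condition for the Hessian barrier subgradient method with self-concordant kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding and Toh treat mirror descent and the Hessian barrier method as two discretizations of one interior flow. They transfer the flow's avoidance of spurious stationary points to the stochastic Hessian barrier subgradient method, for all nonsummable stepsizes $\eta_k=o(1/\log k)$. We determine for which of these stepsizes such a transfer is valid. Over all self-concordant barriers, locally Lipschitz objectives and bounded martingale difference noise, limits of convergent runs are almost surely stationary if and only if
$$\liminf_{k\to\infty}\frac{\sum_{j<k}\eta_j^2}{\log\sum_{j<k}\eta_j}=0 .$$
When this condition fails, a specially constructed barrier and state-dependent noise make the method converge to a non-optimal point of a convex problem. After finitely many stepsizes are discarded, this happens from almost every starting point in a prescribed bounded set.

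For power stepsizes, neither noise nor a special barrier is needed. We give a convex problem in three variables, with the log-determinant barrier, on which the deterministic method converges to a non-optimal point from an open set of starting points. The stepsizes are $ck^{-\alpha}$, started at a large index, with $0<\alpha<1/2$, or with $\alpha=1/2$ and $c$ large. Mirror descent with the same stepsizes solves this problem from every starting point.

## 1 Introduction

We consider the constrained problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad x\in\overline C, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and $C$ is a nonempty open convex set containing no line. A barrier $\phi$ for $C$, with Hessian $H(x)=\nabla^2\phi(x)$, defines the interior flow $\dot x\in-H(x)^{-1}\partial f(x)$ of [1, 8]. An Euler step in the dual variable $\nabla\phi(x)$ gives mirror descent. An Euler step in $x$ gives the Hessian barrier subgradient method
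$$x_{k+1}=x_k-\eta_kH(x_k)^{-1}(d_k+\xi_k),\qquad d_k\in\partial f(x_k), \tag{HB}$$
where $\xi_k$ is noise. This scheme is also known as natural gradient descent [10].

Since $H^{-1}$ degenerates at the boundary, the flow has equilibria that are not stationary for (1). Chen, Li and So [6] showed that such *spurious stationary points* can hold mirror descent for any prescribed finite time. Ding and Toh [8] showed, for separable kernels, that the flow does not converge to them. Their Theorem 5.1(2) then asserts that the limit points of (HB) are stationary when the boundary equilibria are isolated. It allows all nonsummable stepsizes $\eta_k=o(1/\log k)$, and self-concordant barriers are its main example. We ask which stepsizes really pass this property from the flow to (HB).

Existing results do not answer the question. The analysis of Bomze et al. [4] concerns polyhedra, smooth objectives and exact gradients. The methods of [9, 11] allow self-concordant kernels but add a barrier term to the objective. The recent boundary convergence results [5, 7] concern Bregman updates. The counterexample of [2] concerns a nonconvergent trajectory of follow-the-regularized-leader for a nonconvex objective.

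The closest negative results are those of Vanderbei [18] and Muramatsu [12]. They showed that affine scaling can approach a curved boundary too quickly and stop at a non-optimal point. Their objectives are linear and their steps have local length bounded below, which in our notation forces $\eta_k\to\infty$. For smooth convex semidefinite programs, an Armijo-type rule removes this failure [15]. In our examples both $\eta_k$ and the local step length may tend to zero. The failure comes from oscillating subgradients, whose second-order effects do not cancel.

Our results are expressed through
$$t_k=\sum_{j<k}\eta_j,\qquad V_k=\sum_{j<k}\eta_j^2,\qquad \nu=\liminf_{k\to\infty}\frac{V_k}{\log t_k}\in[0,\infty]. \tag{2}$$
In the first two items below, the stepsizes are nonsummable and $o(1/\log k)$, as in [8].

1. If $\nu=0$, then for every self-concordant barrier and bounded martingale difference noise, (HB) almost surely does not converge to a nonstationary point (Theorem 3.1). Square summability is not required.

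2. If $\nu>0$, this is false even for convex piecewise linear objectives (Theorem 4.1). The two examples use a specially constructed barrier, state-dependent noise and a large starting index. One has finitely many equilibria, so [8, Theorem 5.1(2)] does not hold for general self-concordant kernels. The other fails from almost every starting point in a prescribed bounded set.

3. For $\eta_k=ck^{-\alpha}$ and a large starting index, the failure occurs from an open set with the log-determinant barrier and without noise (Theorem 5.1). This covers $0\le\alpha<1/2$ with any $c>0$, and the customary choice $\alpha=1/2$ with large $c$.

Section 2 collects preliminaries. Sections 3 and 4 prove sufficiency and necessity of $\nu=0$. Section 5 treats the log-determinant barrier, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $\partial f$ for the Clarke subdifferential and $\mathcal D_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle$ for the Bregman distance. The local norm is $\|h\|_x=\langle H(x)h,h\rangle^{1/2}$, with dual norm $\|\cdot\|_x^*$. Following [8], the stationary set and the stable set are
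$$\Omega=\{x\in\overline C:0\in\partial f(x)+N_{\overline C}(x)\},\qquad \mathcal S=\{x\in\overline C:0\in H(x)^{-1}\partial f(x)\}.$$
The latter is defined when $H^{-1}$ extends continuously to $\overline C$. A subscript or superscript $+$ denotes a value after one step.

### 2.2 Self-concordant barriers

A convex function $\phi\in\mathcal C^3(C)$ is a *self-concordant barrier* if it tends to $+\infty$ at $\partial C$ and, for some constant $\theta$,
$$|D^3\phi(x)[h,h,h]|\le2\|h\|_x^3,\qquad |D\phi(x)[h]|\le\sqrt\theta\,\|h\|_x .$$
All our kernels are of this type. We use the following facts from [13, Section 5.1]. The Hessian is positive definite. If $\delta=\|h\|_x<1$, then $x+h\in C$ and
$$(1-\delta)^2H(x)\preceq H(x+h)\preceq(1-\delta)^{-2}H(x). \tag{3}$$
For all $x,y\in C$,
$$\mathcal D_\phi(y,x)\ge\|y-x\|_x-\log(1+\|y-x\|_x). \tag{4}$$
Integrating (3) gives
$$\|\nabla\phi(x+h)-\nabla\phi(x)-H(x)h\|_x^*\le\frac{\delta^2}{1-\delta}. \tag{5}$$
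Also, $H^{-1}$ is bounded on bounded subsets of $C$. Otherwise $C$ would contain arbitrarily long segments with bounded midpoints, and hence a line.

**Remark 2.1.** Affine equality constraints are covered by restricting $\phi$ to the affine subspace. Conversely, by [14, Proposition 5.1.4], a constant multiple of $\phi$ is the restriction of a logarithmically homogeneous self-concordant barrier on the conic hull of $C\times\{1\}$. Multiplying $\phi$, $f$ and the noise by the same constant leaves (HB) unchanged. Our examples can therefore be written in the conic form of [8, Section 5.1].

### 2.3 Stepsizes and noise

**Assumption 2.1.** The stepsizes $(\eta_k)_{k\ge1}$ are positive and deterministic, $t_k\to\infty$, and $\eta_k=o(1/\log k)$.

**Definition 2.1.** A *run* is a random sequence $(x_k)_{k\ge k_0}$ in $C$ satisfying (HB). For some filtration $(\mathcal F_k)$, the vectors $x_k,d_k$ are $\mathcal F_k$-measurable, $\mathbb E[\xi_k\mid\mathcal F_k]=0$, and the $\xi_k$ are bounded by a deterministic constant.

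We allow any starting index $k_0$, because early steps may be too long for feasibility. Discarding finitely many stepsizes does not change $\nu$.

**Lemma 2.1.** Suppose Assumption 2.1 holds. For $K>0$, let $\Sigma(K)=\sum_k\eta_ke^{-KV_{k+1}}$. Then $\Sigma(K)=\infty$ if $K\nu<1$, and $\Sigma(K)<\infty$ if $K\nu>2$.

*Proof.* We have $\sum_{j<k}\eta_je^{-KV_{j+1}}\ge t_ke^{-KV_k}$, which is unbounded if $K\nu<1$. If $K\nu>2$, the $k$th term is eventually at most $\eta_k/t_{k+1}^2\le1/t_k-1/t_{k+1}$. ∎

**Example 2.1.** For $\eta_k=ck^{-\alpha}$ we have $\nu=\infty$ if $\alpha<1/2$, and $\nu=2c^2$ if $\alpha=1/2$. If $\eta_k=o(k^{-1/2})$ is nonsummable, then $\eta_kt_{k+1}\to0$. Hence $\eta_k^2=o(\eta_k/t_{k+1})=o(\log(t_{k+1}/t_k))$, and $\nu=0$. This includes $\eta_k=(k\log(k+1))^{-1/2}$, which is not square summable.

## 3 Avoidance of spurious stationary points

Compared with the usual mirror descent inequality, an Euler step in $x$ has an extra error proportional to the Bregman distance itself.

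**Lemma 3.1.** Fix $\hat x\in C$ and put $W(x)=1+\mathcal D_\phi(\hat x,x)$. If $x_+=x-\eta H(x)^{-1}g$ and $\delta=\eta\|g\|_x^*\le1/2$, then
$$W(x_+)\le(1+4\delta^2)W(x)+\eta\langle g,\hat x-x\rangle .$$

*Proof.* The three-point identity reads
$$W(x_+)-W(x)=\mathcal D_\phi(x,x_+)+\langle\nabla\phi(x_+)-\nabla\phi(x),x-\hat x\rangle .$$
Put $\rho=\|\hat x-x\|_x$. By (5), the last term is at most $\eta\langle g,\hat x-x\rangle+2\delta^2\rho$, and
$$\mathcal D_\phi(x,x_+)\le\langle\nabla\phi(x_+)-\nabla\phi(x),x_+-x\rangle\le2\delta^2 .$$
Finally, (4) and $2\log(1+\rho)\le1+\rho$ give $1+\rho\le2W(x)$. ∎

The next result is a discrete counterpart of the finite-time exit property [8, Proposition 3.7]. Its proof uses the discounting idea of Robbins and Siegmund [17].

**Proposition 3.1.** Suppose Assumption 2.1 holds. Let $U\subset C$ be a bounded Borel set, and let $\hat x\in C$ and $\gamma>0$ satisfy
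$$\langle d,\hat x-x\rangle\le-\gamma\quad\text{for all }x\in U,\ d\in\partial f(x). \tag{6}$$
Given a run, let $G>0$ be a constant such that $\|d_k+\xi_k\|_{x_k}^*\le G$ whenever $x_k\in U$. If $4G^2\nu<1$, then almost surely $x_k\notin U$ for infinitely many $k$.

Such a $G$ always exists, because $\partial f$ and $H^{-1}$ are bounded on $U$.

*Proof.* Put $K=4G^2$. Take $m\ge k_0$ with $G\eta_k\le1/2$ for $k\ge m$, and fix $L>0$. Define
$$A_k=\{W(x_m)\le L,\ x_m,\dots,x_k\in U\}\in\mathcal F_k,\qquad M_k=\mathbb E[W(x_k)\mathbf 1_{A_k}].$$
Since $W\ge0$ and $A_{k+1}\subset A_k$, Lemma 3.1 gives
$$M_{k+1}\le e^{K\eta_k^2}M_k-\gamma\eta_k\mathbb P(A_k).$$
Multiplying by $e^{-KV_{k+1}}$ and summing yields
$$\gamma\,\mathbb P\Big(\bigcap_{k\ge m}A_k\Big)\sum_{k\ge m}\eta_ke^{-KV_{k+1}}\le L .$$
The series diverges by Lemma 2.1, so the probability is zero. Take the union over integers $m$ and $L$. ∎

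**Theorem 3.1.** Suppose Assumption 2.1 holds and $\nu=0$. For every self-concordant barrier and every run, the following hold almost surely.

1. If $x_k$ converges, its limit belongs to $\Omega$.
2. If $f$ is convex and $(x_k)$ is bounded, then $\liminf_kf(x_k)=\inf_{\overline C}f$.

*Proof.* Let $\bar x\in\overline C\setminus\Omega$. Separate the compact convex set $-\partial f(\bar x)$ from the cone $N_{\overline C}(\bar x)$. This gives $e$ in the closure of $\mathbb R_+(C-\bar x)$ with $\max_{d\in\partial f(\bar x)}\langle d,e\rangle<0$. After perturbing and rescaling, we may take $e=\hat x-\bar x$ with $\hat x\in C$ rational.

By upper semicontinuity of $\partial f$, condition (6) holds with a rational $\gamma$ on $U=B\cap C$, where $B$ is a rational open ball containing $\bar x$. There are countably many such triples $(B,\hat x,\gamma)$. Applying Proposition 3.1 to all of them proves the first claim.

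For convex $f$, condition (6) holds on $U=\{x\in C:\|x\|\le R,\ f(x)\ge f(\hat x)+\gamma\}$. Taking all rational $R,\gamma,\hat x$ proves the second claim. ∎

**Remark 3.1.** When $\nu=0$, this supplies the step needed in the isolated case of [8, Theorem 5.1(2)], for self-concordant kernels and affine constraints. Suppose a run is bounded, its cluster points lie in $\mathcal S$, and each point of $\mathcal S\cap\partial C$ is isolated in $\mathcal S$. The cluster set is connected because $x_{k+1}-x_k\to0$. So it either lies in $\mathcal S\cap C\subset\Omega$, or it is a single point, to which Theorem 3.1 applies.

## 4 Necessity of the stepsize condition

We now show that growth exponential in $V_k$, which Lemma 3.1 permits, does occur.

The construction is motivated as follows. For $h=-\eta H^{-1}g$, the second-order change of $\nabla\phi$ is
$$\tfrac12D^3\phi[h,h]=-\tfrac12\eta^2\nabla_x(\|g\|_x^*)^2 .$$
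For fixed $g$ this is the gradient of a bounded function, so we cannot expect it to produce a steady drift. We therefore use several oscillating potentials and let the noise switch among them. The idea is borrowed from Brownian ratchets [16]. Reading the Euler error as a gradient is familiar from implicit regularization [3].

### 4.1 The kernel and the noise

For $u\ge100$, put $\varepsilon(u)=1/\log u<1/4$ and $\psi(u)=u\log u-u$, so that $\psi'=1/\varepsilon$. Fix a smooth function $B$, supported in $[-2,2]$, with $B(\tau)=\tau^2$ on $[-1,1]$. Fix a smooth cutoff $\Gamma$, equal to $0$ for $u\le100$ and to $1$ for $u\ge101$. For $a\in\mathbb R^6$ define
$$\chi(a,u)=\Gamma(u)\,\varepsilon(u)^3\sum_{j=1}^6B\Big(\frac{a_j}{\varepsilon(u)}\Big)\sin\Big(\psi(u)+\frac{j\pi}3\Big),$$
with $\chi=0$ for $u\le100$. Each differentiation costs at most a factor $O(1/\varepsilon)$. The partial derivatives of $\chi$ of order $m\le3$ are therefore $O(\varepsilon^{3-m})$, and in particular bounded. Set
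$$\Phi(a,s)=-N\sum_{j=1}^6\log(1-a_j^2)-N\log s+\chi(a,u),\qquad u=\log(1/s).$$
For $\lambda>0$ we consider two convex problems:
$$\begin{aligned}
&\text{(P1)}&&C=(-1,1)^6\times(0,\infty),&&f(a,s)=\lambda\|a\|_1+|s-1|,&&\phi=\Phi(a,s);\\
&\text{(P2)}&&C=(-1,1)^6\times\{(b,z):z>b^2\},&&f(a,b,z)=\lambda\|a\|_1+z,&&\phi=\Phi(a,z-b^2).
\end{aligned}$$
In (P2) we write $s=z-b^2$. The unique minimizers are $(a,s)=(0,1)$ and $(a,b,z)=0$.

**Lemma 4.1.** For large $N$, both kernels are self-concordant barriers whose inverse Hessians extend continuously to $\overline C$. In (P1), $\mathcal S=\{-1,0,1\}^6\times\{0,1\}$.

*Proof.* In either problem, $\phi_0=-\sum_j\log(1-a_j^2)-\log s$ is a standard self-concordant barrier. Denote its local norm by $\|\cdot\|_0$. The functions $a_j$ and $u=-\log s$ have $m$th derivatives in direction $h$ bounded by $2\|h\|_0^m$ for $m=1,2,3$. By the chain rule, those of $\chi(a,u)$ are bounded by $L\|h\|_0^m$, where $L$ does not depend on $N$. We may assume $L\ge\sup|\chi_u|$.

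Fix $N\ge\max\{18,2L\}$. Then
$$D^2\phi[h,h]\ge\tfrac N2\|h\|_0^2,\qquad |D^3\phi[h,h,h]|\le3N\|h\|_0^3\le2\big(\tfrac N2\big)^{3/2}\|h\|_0^3 .$$
Also $D\phi[h]=O(\|h\|_0)$ and $\chi$ is bounded. Thus $\phi$ is a self-concordant barrier.

Write
$$(\nabla^2\Phi)^{-1}=\Lambda(I+E)^{-1}\Lambda,\qquad \Lambda=\operatorname{Diag}\Big(\Lambda_1,\dots,\Lambda_6,\frac s{\sqrt N}\Big),\qquad\Lambda_j^2=\frac{(1-a_j^2)^2}{2N(1+a_j^2)}. \tag{7}$$
Here $E$ is symmetric, $\|E\|\le1/2$, and its only possibly nonzero entries are
$$E_{jj}=\Lambda_j^2\chi_{a_ja_j},\qquad E_{js}=E_{sj}=-\frac{\Lambda_j\chi_{a_ju}}{\sqrt N},\qquad E_{ss}=\frac{\chi_{uu}+\chi_u}N .$$
Hence $E=O(\varepsilon(u))$ as $s\to0$, and its $j$th row vanishes when $|a_j|\ge2\varepsilon(u)$. Both $\Lambda$ and $E$ extend continuously to the boundary. In (P1), $H^{-1}d=0$ is equivalent to $\Lambda d=0$, which gives the stated $\mathcal S$.

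Finally, define
$$w=-\partial_s\Phi=\frac{N+\chi_u}s,\qquad\text{so that}\quad \frac N2\le sw\le2N. \tag{8}$$
In (P2), put $h_s=h_z-2bh_b$. Then
$$\|h\|_x^2=\nabla^2\Phi[(h_a,h_s),(h_a,h_s)]+2wh_b^2. \tag{9}$$
Since $1/w$ extends continuously, so does $H^{-1}$. ∎

From now on $N$ is fixed. Let $\varsigma_j\in\{\pm1\}$ be the sign of $a_j$, with $\varsigma_j=1$ at $a_j=0$. We use the subgradient whose $a$-component is $\lambda\varsigma$.

There is no noise when $u<101$. Otherwise put $T_j=\cos(\psi(u)+j\pi/3)$. These six numbers sum to zero, and at least two of them are at least $1/2$. Let $i<j$ be the first two such indices. With a new independent fair sign $\omega$ at each step, set
$$\xi=\frac\lambda2\,\omega\,(T_j\varsigma_ie_i-T_i\varsigma_je_j).$$
This is bounded martingale difference noise acting on $a$ alone. For both values of $\omega$, the vector $g=\lambda\varsigma+\xi$ satisfies
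$$\frac\lambda2\le\varsigma_lg_l\le\frac{3\lambda}2\quad(1\le l\le6),\qquad\sum_lT_lg_l^2=\frac{\lambda^2}4T_iT_j(T_i+T_j)\ge\frac{\lambda^2}{16}. \tag{10}$$
The terms linear in $\omega$ cancel in this sum. All estimates below therefore hold for every realization of the noise.

### 4.2 Behavior of one step

In both problems, a step of (HB) has the form
$$(a_+,s_+)=(a,s)-\eta(\nabla^2\Phi)^{-1}(g,\mu)-(0,q). \tag{11}$$
In (P1) with $s<1$, we have $\mu=-1$ and $q=0$. In (P2), formula (9) gives
$$\mu=1,\qquad q=\frac{\eta^2b^2}{w^2},\qquad b_+=\Big(1-\frac\eta w\Big)b. \tag{12}$$
Put $\kappa=1/(100N^3)$. This constant does not depend on $\lambda$.

**Lemma 4.2.** Fix $\lambda>0$ and $Z\ge1$. Consider a step from a point with $s<1$ in (P1), or with $s\le Z$ and $b^2\le Z$ in (P2). There are constants $u_*\ge102$, $\eta_*\in(0,1)$ and $L_*>0$ with the following properties.

1. If $\eta\le\eta_*$, then $x_+\in C$, $s/2\le s_+\le2s$, and $w_+\ge w+\mu\eta-L_*\eta^2w$.
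2. If $u\ge u_*$ and $\eta\le\eta_*\varepsilon(u)$, then $\varepsilon(u_+)\ge\varepsilon(u)/2$ and, for each $j$,
$$|a_j^+|\le\max\{|a_j|-\eta\lambda\Lambda_j^2/3,\ \varepsilon(u)/4\}. \tag{13}$$
Moreover, $|a_j|\le\varepsilon(u)/2$ implies $|a_j^+|\le\varepsilon(u_+)/2$.
3. If the hypotheses of part 2 hold and $\|a\|_\infty\le\varepsilon(u)/2$, then
$$w_+\ge e^{\kappa\lambda^2\eta^2}w+\mu\eta. \tag{14}$$

*Proof.* Constants in $O(\cdot)$ depend only on $\lambda$, $Z$ and the fixed kernel. We take $\eta_*$ small and $u_*$ large relative to these constants.

Let $\Delta=(\Delta_a,\Delta_s)$ be the displacement in (11). By (7) and $q=O(\eta^2s^2)$, we have $\|\Lambda^{-1}\Delta\|=O(\eta)$. Since $\Lambda_j\le1-|a_j|$, the step is feasible. Along the segment from $(a,s)$ to $(a_+,s_+)$, the variable $s$ changes by a factor $1+O(\eta)$.

The first-order change of $w$ is $-(\nabla^2\Phi\,\Delta)_s=\mu\eta+\Phi_{ss}q\ge\mu\eta$. By (8), the Hessian of $w$ in $a$ is diagonal with entries $\chi_{a_ja_ju}/s$, while $s^2w_{a_js}$ and $s^3w_{ss}$ are bounded. Taylor's formula gives a point $(\tilde a,\tilde s)$ on the segment, with $\tilde u=\log(1/\tilde s)$, such that
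$$w_+\ge w+\mu\eta+\frac1{2\tilde s}\Big[\sum_j\chi_{a_ja_ju}(\tilde a,\tilde u)\Delta_j^2+O\Big(\|\Delta_a\|\frac{|\Delta_s|}s+\frac{\Delta_s^2}{s^2}\Big)\Big]. \tag{15}$$
The bracket is $O(\eta^2)$, which proves part 1.

For part 2, write $\varepsilon=\varepsilon(u)$. Since $E=O(\varepsilon)$ and $s\le\varepsilon$, formula (7) gives $\Delta_s=O(\eta\varepsilon s)$. Along the segment, $u$ and $\varepsilon(u)$ thus change by $O(\eta\varepsilon)$, and $\psi(u)$ changes by $O(\eta)$. In particular, $\varepsilon(\cdot)>\varepsilon/2$ there.

If $|a_j|\ge2\varepsilon$, then $\Delta_j=-\eta\Lambda_j^2g_j$ exactly. Otherwise $\Lambda_j^2=1/(2N)+O(\varepsilon^2)$ and
$$\Delta_j=-\frac\eta{2N}\big(g_j+O(\varepsilon)\big). \tag{16}$$
In both cases (10) yields
$$\eta\lambda\Lambda_j^2/3\le-\varsigma_j\Delta_j\le\eta\lambda/N\le\varepsilon/4,$$
and (13) follows. If $|a_j|\le\varepsilon/2$, the decrease $\eta\lambda\Lambda_j^2/3$ exceeds the change $O(\eta\varepsilon)$ in $\varepsilon(u)$. Both entries of the maximum in (13) are then at most $\varepsilon(u_+)/2$. This proves part 2.

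In part 3, we have $\|\tilde a\|_\infty\le\varepsilon/2<\varepsilon(\tilde u)$. Near $(\tilde a,\tilde u)$, therefore, $\chi=\varepsilon(u)\sum_ja_j^2\sin(\psi(u)+j\pi/3)$. As $\varepsilon\psi'=1$ and $\eta\le\varepsilon$, it follows that $\chi_{a_ja_ju}(\tilde a,\tilde u)=2T_j+O(\varepsilon)$. Substitute this and (16) into (15), and use (10) together with $1/\tilde s=(w/N)(1+O(\varepsilon))$. We obtain
$$w_+\ge w+\mu\eta+\eta^2w\Big(\frac{\lambda^2}{64N^3}-O(\varepsilon)\Big).$$
This implies (14). ∎

### 4.3 Convergence to spurious stationary points

**Theorem 4.1.** Suppose Assumption 2.1 holds and $\nu>0$. Choose $\lambda>0$ with $\kappa\lambda^2\nu>2$, and fix $Z\ge1$. For every sufficiently large $k_0$, the following hold for every realization of the noise of Section 4.1.

1. In (P1), there is a nonempty open set of starting points $x_{k_0}$ from which the iterates stay in $C$ and converge to the non-optimal point $(0,0)$.
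2. In (P2), from every $x_{k_0}\in C$ with $z\le Z$ and $b\ne0$, the iterates stay in $C$ and converge to a non-optimal point $(0,b_\infty,b_\infty^2)$ with $b_\infty\ne0$.

*Proof.* Put $K=\kappa\lambda^2$. By Lemma 2.1, $\Sigma=\Sigma(K)$ is finite. Also $V_k\to\infty$, since $\nu>0$. Take $k_0$ so large that $\eta_k\le\eta_*/\log k\le\eta_*$ for $k\ge k_0$.

For (P1), start with $k_0/2<u<k_0$ and $\|a\|_\infty<\varepsilon(u)/2$. Then $w_{k_0}\ge Ne^{k_0/2}/2$, whereas $V_{k_0}=o(k_0)$. For large $k_0$ we therefore have
$$w_{k_0}e^{-KV_{k_0}}\ge2\Sigma\qquad\text{and}\qquad k_0/2-3\ge u_* .$$
We show by induction that the hypotheses of Lemma 4.2(3) hold at every step. They hold at $k_0$. If they hold before step $k$, summing (14) gives
$$w_ke^{-KV_k}\ge w_{k_0}e^{-KV_{k_0}}-\Sigma\ge\tfrac12w_{k_0}e^{-KV_{k_0}}. \tag{17}$$
By (8), $s_k\le8s_{k_0}$, so $u_k\ge u_*$. Lemma 4.2(1) gives $u_k\le k$, so $\eta_k\le\eta_*\varepsilon(u_k)$. Lemma 4.2(2) gives $\|a_k\|_\infty\le\varepsilon(u_k)/2$. This completes the induction. Now (17) implies $w_k\to\infty$. Hence $s_k\to0$ and $a_k\to0$.

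For (P2), enlarge $k_0$ so that $2Z\eta_k/N\le1/2$ for $k\ge k_0$. While $s\le Z$, the factor multiplying $b$ in (12) lies in $[1/2,1)$. If $s\ge1/2$, then $E=0$ and $s$ decreases. If $s<1/2$, then $s_+\le1$. Thus $s_k\le Z$ and $b_k^2\le Z$ throughout, and Lemma 4.2(1) always applies.

Fix $M>0$. For large $k$, the bound $w_k\le M$ implies $w_{k+1}\ge w_k+\eta_k/2$. By (8), the bound $w_k>M$ implies $w_{k+1}\ge M/8$. Since $t_k\to\infty$, we get $\liminf_kw_k\ge M/8$. Hence $w_k\to\infty$ and $u_k\to\infty$. As $u_k\le u_{k_0}+k$, we also have $\eta_k/\varepsilon(u_k)\to0$. So Lemma 4.2(2) applies at all late steps.

From then on, (13) keeps each coordinate $|a_j|$ away from $1$, so $\Lambda_j$ is bounded below. Since $t_k\to\infty$, the second entry of the maximum in (13) must be the larger one at some step. After that step, $|a_j|\le\varepsilon(u)/2$ forever. Therefore $a_k\to0$, and (14) eventually holds with $\mu=1$.

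It follows that $w_k\ge c'e^{KV_k}$ for some $c'>0$ and all large $k$. Since $\Sigma<\infty$ and $\eta_k$ is bounded, $\sum_k\eta_k/w_k<\infty$. By (12),
$$b_k=b_{k_0}\prod_{k_0\le j<k}(1-\eta_j/w_j)$$
converges to a nonzero limit. Finally, $z_k=b_k^2+s_k\to b_\infty^2$. ∎

Stationary points of convex problems are minimizers. Theorems 3.1 and 4.1 therefore give the following characterization.

**Corollary 4.1.** Under Assumption 2.1, the following are equivalent.

1. $\nu=0$.
2. For all $C$, self-concordant barriers $\phi$, locally Lipschitz $f$ and runs, convergence to a point outside $\Omega$ has probability zero.
3. For all $C$, self-concordant barriers $\phi$, convex $f$ and runs, $\liminf_kf(x_k)=\inf_{\overline C}f$ almost surely on the event that the run is bounded.

**Remark 4.1.** Problem (P1) meets the hypotheses of [8, Theorem 5.1], with $\mathcal M=\mathbb R^7$ and retraction $\mathrm R_x(h)=x+h$. The kernel is Legendre on $C$ and strongly convex on bounded sets, which is the reading adopted in [8, Remark 5.1]. Its inverse Hessian is continuous on $\overline C$. The iterates and the noise are bounded, the objective is convex and nonnegative, and $\mathcal S$ is finite. Yet the limit is not stationary. This does not contradict the flow result [8, Theorem 4.2], or the assertion that cluster points lie in $\mathcal S$.

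## 5 A deterministic example with the log-determinant barrier

The kernel of Section 4 was designed to handle every stepsize sequence with $\nu>0$. For power stepsizes, a standard kernel suffices. Given $\sigma>0$, consider
$$\min_{(a,y,z)\in\mathbb R^3}\ \sigma|a|+y+z\quad\text{s.t.}\quad\begin{pmatrix}1+a&y\\y&z\end{pmatrix}\succeq0,\quad\begin{pmatrix}1-a&y\\y&z\end{pmatrix}\succeq0, \tag{18}$$
with the barrier
$$\phi=-\log\big((1+a)z-y^2\big)-\log\big((1-a)z-y^2\big).$$
Feasibility implies $z\ge y^2$, so the unique minimizer is $x^*=(0,-\frac12,\frac14)$, with value $-\frac14$. The origin has value $0$ and is not stationary. We use no noise and take $d=(\sigma\varsigma,1,1)$, where $\varsigma\in\{\pm1\}$ is the sign of $a$, with $\varsigma=1$ at $a=0$.

On $C$, put $s=z-y^2>0$ and $p=az/s$. Then $|a|\le|p|<1$, $ap\ge0$, and $\phi=-2\log s-\log(1-p^2)$. Differentiation gives
$$\partial_a\phi=\frac{2zp}{s(1-p^2)},\qquad v:=\partial_y\phi=\frac{4y}{s(1-p^2)},\qquad w:=-\partial_z\phi=\frac{2(1-ap)}{s(1-p^2)}. \tag{19}$$

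### 5.1 Mirror descent scheme

**Proposition 5.1.** If $\eta_k\to0$ and $t_k\to\infty$, then mirror descent $\nabla\phi(x_{k+1})=\nabla\phi(x_k)-\eta_kd_k$ for (18) is well defined and converges to $x^*$ from every point of $C$.

*Proof.* The update minimizes $\phi(x)+\langle\eta_kd_k-\nabla\phi(x_k),x\rangle$. The coefficient of $z$ is $\eta_k+w_k>0$. On $C$ we have $|a|<1$, $|y|<\sqrt z$ and $\phi\ge-2\log z$, so the minimum is attained.

The quantity $\partial_a\phi$ has the sign of $a$, and each step moves it by $\sigma\eta_k$ against that sign. It therefore tends to zero. By (19), so do $p_k$ and $a_k$. Moreover, $v_k=-t_k+O(1)$ and $w_k=t_k+O(1)$. Hence $s_k\to0$ and $y_k=v_k(1-a_kp_k)/(2w_k)\to-1/2$. ∎

### 5.2 Hessian barrier method

Let $\eta_k=ck^{-\alpha}$ with $c>0$ and $0\le\alpha\le1/2$. Define
$$R_k=\sigma\eta_k\sqrt k,\qquad m_k=\frac1{\sigma k\eta_k}=\frac1{R_k\sqrt k}.$$
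At step $k$, we describe a point with $y>0$ by
$$r=\frac{v^2}{8w},\qquad X=\frac{k\eta_k}v,\qquad Y=\frac{R_k^2}{4r^2}.$$
Here $X$ measures the pull of the objective on $v$, and $Y$ measures the opposing effect of the oscillation in $a$.

In this subsection, constants in $O(\cdot)$ depend at most on $\alpha$. Terms $o(\cdot)$ refer to $k\to\infty$ with $\alpha,c,\sigma$ fixed, uniformly over the points considered. We write $\vartheta$ for a positive quantity of the form $1/R_k+o(1)$.

**Lemma 5.1.** Suppose $R_k\ge10$ and $k$ is large. Let $x\in C$ satisfy $y>0$, $|a|\le10m_k$, $X\in[\frac14,1]$ and $Y\in[\frac12,2]$. Then
$$y=\frac{2\sigma X}{\sqrt{kY}}\big(1+O(1/k)\big),\qquad s\le y^2. \tag{20}$$
The next iterate lies in $C$, has $y_+>0$, and satisfies
$$\begin{aligned}
a_+&=a-\varsigma\,\big(2Y+O(\vartheta)\big)m_k,\\
\log X_+&=\log X+\big(1-\alpha+X-Y+O(\vartheta)\big)/k,\\
\log Y_+&=\log Y+\big(1-2\alpha+4X-2Y+O(\vartheta)\big)/k,
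\end{aligned} \tag{21}$$
where $X_+$ and $Y_+$ are formed with index $k+1$.

*Proof.* Write $\eta=\eta_k$ and $R=R_k$. Then $r=R/(2\sqrt Y)\in[R/3,R]$. From (19),
$$\frac{y^2}s=r(1-p^2)(1-ap),\qquad y=\frac{4r(1-ap)}v .$$
The first identity gives $|p|=|a|(1+y^2/s)\le2r|a|=O(k^{-1/2})$. The two identities now yield (20), as well as
$$z/s=r\big(1+O(\vartheta)\big),\qquad\eta\sqrt s=O\big((\sigma\eta)^{1/2}k^{-3/4}\big)=o(k^{-1/2}). \tag{22}$$

We next estimate the step $h=-\eta H(x)^{-1}d$. At $x^\circ=(0,y,z)\in C$, the local norm of a vector $\Delta$ is given by
$$\|\Delta\|_{x^\circ}^2=\frac{2z^2}{s^2}\Delta_a^2+\frac4s\Delta_y^2+\frac2{s^2}(\Delta_z-2y\Delta_y)^2. \tag{23}$$
Thus $\|x-x^\circ\|_{x^\circ}=\sqrt2|p|$. By (3), $H(x)$ and $H(x^\circ)$ agree up to factors $1+O(k^{-1/2})$ in the semidefinite order. The contribution of $\sigma\varsigma e_a$ to $-\eta H(x^\circ)^{-1}d$ is
$$h^\circ=-\varsigma\ell e_a,\qquad\ell=\frac{\sigma\eta s^2}{2z^2}=\big(2Y+O(\vartheta)\big)m_k,\qquad\|h^\circ\|_{x^\circ}^2=\sigma\eta\ell=\frac{2Y+O(\vartheta)}k .$$
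The remaining part $(0,1,1)$ of $d$ has squared dual norm $s(1+2y)^2/4+s^2/2=O(s)$ at $x^\circ$. With (22), this gives
$$\|h-h^\circ\|_{x^\circ}=O(1/k)+O(\eta\sqrt s)=o(k^{-1/2}). \tag{24}$$
In particular, $\|h\|_x=O(k^{-1/2})$, so $x_+\in C$. By (23) and (24), $h_a=h_a^\circ(1+o(1))$. This is the first line of (21).

Let $A(x)$ be the block diagonal matrix in (18), so that $\phi=-\log\det A$. For a direction $e$, write $\hat e=A(x)^{-1/2}DA[e]A(x)^{-1/2}$. Its Frobenius norm is $\|e\|_x$, and $D\phi(x+h)[e]=-\operatorname{tr}((I+\hat h)^{-1}\hat e)$. The second-order term of the Neumann series is $-\operatorname{tr}(\hat h^2\hat e)=\frac12D^3\phi(x)[h,h,e]$, and the remainder is $O(\|h\|_x^3\|e\|_x)$. Using (24) to replace $h$ by $h^\circ$ in the second-order term, we obtain
$$D\phi(x_+)[e]=D\phi(x)[e]-\eta\langle d,e\rangle+\tfrac12\ell^2D\phi_{aa}(x)[e]+o(1/k)\|e\|_x. \tag{25}$$
Since $\phi_{aa}=z^2\sum_\pm(s\pm az)^{-2}$, we have
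$$\begin{aligned}
\partial_y\phi_{aa}&=4yz^2\sum_\pm(s\pm az)^{-3}=\phi_{aa}\,v\,\big(1+O(\vartheta)\big),\\
-\partial_z\phi_{aa}&=2y^2z\sum_\pm(s\pm az)^{-3}=\phi_{aa}\,w\,\big(1+O(\vartheta)\big).
\end{aligned}$$
The second line uses $y^2/z=1-s/z=1+O(1/R)$. Moreover, $\frac12\ell^2\phi_{aa}=\frac12\|h^\circ\|_x^2=(Y+O(\vartheta))/k$.

By (23) and $s\le y^2$, we have $\|e_y\|_x=O(v)$ and $\|e_z\|_x=O(w)$. Also $\eta/v=X/k$ and $\eta/w=O(y/k)=o(1/k)$. Taking $e=e_y$ and $e=-e_z$ in (25) gives
$$\frac{v_+}v=1+\frac{Y-X+O(\vartheta)}k,\qquad\frac{w_+}w=1+\frac{Y+O(\vartheta)}k .$$
Hence $v_+>0$ and $y_+>0$. Finally, $X$ and $Y$ are constant multiples of $k^{1-\alpha}/v$ and $k^{1-2\alpha}w^2/v^4$. Taking logarithms gives the last two lines of (21). ∎

Those two lines form a perturbed Euler scheme for a planar Lotka–Volterra system. Its stable equilibrium traps the iterates.

**Theorem 5.1.** There is an absolute constant $c_*$ with the following property. Let $\eta_k=ck^{-\alpha}$, where either $0\le\alpha<1/2$ and $c>0$, or $\alpha=1/2$ and $c\sigma\ge c_*$. For every sufficiently large $k_0$, there is a nonempty open set of starting points $x_{k_0}\in C$ from which the noiseless iterates of (HB) for (18) stay in $C$ and converge to the origin. Moreover, $f(x_k)-f(x^*)>1/4$ for all $k\ge k_0$.

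*Proof.* Put $(X_*,Y_*)=(\frac12,\frac32-\alpha)$ and $\zeta=(\log(X/X_*),\log(Y/Y_*))$. By (21),
$$\zeta_+=\zeta+\frac{F(\zeta)+O(\vartheta)}k,\qquad F=(1-\alpha+X-Y,\ 1-2\alpha+4X-2Y).$$
We have $F(0)=0$ and
$$DF(0)=\begin{pmatrix}1/2&-Y_*\\2&-2Y_*\end{pmatrix}.$$
The trace is $1/2-2Y_*<0$ and the determinant is $Y_*>0$, so both eigenvalues have negative real part. By the Lyapunov equation, there are an inner product with norm $|\cdot|_P$ and constants $\beta,\rho>0$, all depending only on $\alpha$, such that
$$\langle\zeta,F(\zeta)\rangle_P\le-2\beta|\zeta|_P^2\quad\text{whenever }|\zeta|_P\le\rho .$$
Decrease $\rho$ so that $|\zeta|_P\le\rho$ implies $X\in[\frac14,1]$ and $Y\in[\frac12,2]$. Let
$$\mathcal T_k=\{x\in C:\ y>0,\ |a|\le10m_k,\ |\zeta|_P\le\rho\},$$
where $\zeta$ is formed with index $k$.

If $\alpha<1/2$, then $R_k\to\infty$. If $\alpha=1/2$, then $R_k=c\sigma\ge c_*$. By choosing $c_*$ and then $k_0$ large, we make $\vartheta$ as small as needed for all $k\ge k_0$. For $x\in\mathcal T_k$, we then have
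$$|\zeta_+|_P\le(1-\beta/k)|\zeta|_P+O(\vartheta)/k\le\rho .$$
By (21), the step in $a$ is directed against $\varsigma$ and has length between $m_k/2$ and $5m_k$. Since $m_{k+1}/m_k\to1$,
$$|a_+|\le\max\{|a|-m_k/2,\ 5m_k\}\le9.5\,m_k\le10m_{k+1}.$$
Thus one step maps $\mathcal T_k$ into $\mathcal T_{k+1}$.

At $a=0$, the map $(y,s)\mapsto(v,w)=(4y/s,2/s)$ is a bijection of $(0,\infty)^2$. So some point has $a=0$ and $\zeta=0$ at index $k_0$, and this point is interior to $\mathcal T_{k_0}$. From any start in $\mathcal T_{k_0}$, (20) gives $y_k\to0$ and $z_k\le2y_k^2\to0$, while $|a_k|\le10m_k\to0$. Since $y_k,z_k>0$, we also have $f(x_k)>0$. ∎

**Remark 5.1.** A lower bound on $c\sigma$ is needed when $\alpha=1/2$. The open unit ball of $\|\cdot\|_x$ centered at $x$ lies in $C$, which gives $\|d\|_x^*\le\sigma+\sqrt{2z}+z$. Since $\nu=2c^2$, Proposition 3.1 on a small neighborhood of the origin excludes convergence to it whenever $c\sigma\le1/3$.

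**Remark 5.2.** By (23), $(H^{-1})_{aa}=\frac12(1-y^2/z)^2$ at $a=0$, so $H^{-1}$ has no continuous extension to the origin. Problem (18) therefore lies outside the standing continuity assumption of [8]. Section 4 shows that imposing this assumption does not weaken the required stepsize condition.

## 6 Conclusion

Among nonsummable stepsizes $\eta_k=o(1/\log k)$, the Hessian barrier subgradient method avoids nonstationary limits for all self-concordant kernels and bounded martingale difference noise exactly when $\liminf_kV_k/\log t_k=0$. Sharing a continuous flow with mirror descent is thus not enough for the two methods to share their limits. They already separate on a convex problem in three variables with the log-determinant barrier and stepsizes $c/\sqrt k$, for large $c$.

For the log-determinant barrier, our results locate the critical exponent at $\alpha=1/2$. They do not determine the exact condition for irregular stepsize sequences with that barrier, or the critical constant at $\alpha=1/2$.
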